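# Unbiased Monte Carlo at dimension-free cost per effective sample for marginals of analytic, strongly log-concave regression posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study posteriors on $\mathbb R^d$ with potential $U(x)=\sum_{i=1}^n\varphi_i(A_ix)$. Each $\varphi_i$ is a uniformly analytic function of a bounded number of linear predictors, and the Hessian has bounded condition number for all predictor values. The design matrices are known and otherwise arbitrary. We construct unbiased estimators of posterior means, of marginal distribution functions, and of expectations of Lipschitz functions of a bounded number of projections. Root mean square error $\epsilon$ costs $O(\epsilon^{-2})$ expected gradient evaluations, with a constant that does not depend on $d$ or $n$, even logarithmically. The only other gradient cost is one preprocessing stage, polylogarithmic in $d$, $n$ and the initial gradient. No warm start is needed. The method is a multilevel Hamiltonian scheme with deliberately inexact gradients: the predictors are shifted by offsets learned from pilot trajectories. It applies to logistic, multinomial and softplus Poisson regression with Gaussian priors. We also show that the UBUBU estimator, which has no such offsets, can have asymptotic variance that is unbounded in $d$ for a standard Gaussian target.

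## 1. Introduction

Posterior expectations are usually computed by Markov chain Monte Carlo, and efficiency is usually reported as gradient evaluations per effective sample. At a fixed condition number, gradient descent converges at a rate that does not depend on the dimension. It is natural to ask whether an effective sample can also be obtained at a dimension-free price.

Chada, Leimkuhler, Paulin and Whalley [3] gave numerical evidence that it can. Their unbiased multilevel method, UBUBU, showed no dimension dependence on Gaussian targets. It was also very efficient on multinomial and Poisson regression models with up to about $10^5$ parameters. Their general guarantee is $O(d^{1/4})$ gradients per effective sample, and their dimension-free analysis is confined to product targets. We prove that a dimension-free cost is attainable on a class that contains both regression models, with arbitrary designs.

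### 1.1. Dimension dependence in sampling and estimation

Full samples cannot be drawn at dimension-free cost from a gradient oracle. Gaussian targets already need $\Omega(\log d)$ queries [8]. For $I\preceq\nabla^2U\preceq2I$, a sample of constant total variation accuracy can be drawn with $d^{o(1)}$ queries [17], and needs $\exp(\Omega(\log^{1/3}d))$ queries [19]. For analytic ridge potentials, Lee, Song and Vempala [14] obtain polylogarithmic cost per sample when the incoherence parameter $\|AA^\top\|_{\infty\to\infty}$ is bounded. For dense designs of bounded operator norm, this parameter can be of order $\sqrt n$.

Another line of work controls only low-dimensional marginals. Under weak or sparse interactions, the marginal bias of unadjusted schemes is nearly or exactly dimension-free [5, 6, 13]. This fails in general, already for a rotated product measure [5]. For ridge potentials with i.i.d. sub-Gaussian data, Chen, Pedrotti and Whalley [7] show that unadjusted Langevin is dimension-free up to logarithms when $n\gtrsim d^2$. They also show that its bias can grow with the dimension when $n\asymp d$.

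### 1.2. Proposed methodology

The error of a numerical trajectory has a mean and a fluctuation. The mean can be $\sqrt d$ times larger than a typical coordinate error, and it can point along a single predictor. A nonlinear term then converts this shift into a fluctuation of order one, which destroys the coupling between levels.

We remove the shift before it reaches any nonlinear term. Each gradient evaluation receives a fixed offset in its linear predictors, learned once from accurate pilot trajectories. We prove that the remaining error is small in every direction, at a cost independent of $d$ and $n$. A randomized telescoping sum then removes the bias.

Several ingredients are borrowed. The telescoping sum with growing burn-in follows [3, 10, 11, 18]. Picard collocation for Hamiltonian Monte Carlo (HMC) comes from [14]; see also [4]. Correcting a coarse model by its estimated mean error is familiar in inverse problems [12, 15]. The new elements are the correction of every internal gradient evaluation and the dimension-free variance bound that results.

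### 1.3. Our contributions

Items (i) and (ii) hold under Assumptions 2.1 and 2.2. Their constants are polynomial in the condition number, the block size and the analyticity constant.

(i) After polylogarithmic preprocessing, independent draws from any marginal of fixed dimension can be approximated to $L^2$ accuracy $\delta$ with $\mathrm{polylog}(1/\delta)$ gradient evaluations each (Theorem 3.4).

(ii) After the same preprocessing, expectations of Lipschitz functions of such marginals can be estimated without bias at $O(1)$ expected gradient evaluations per replicate of bounded variance. The same holds for one-dimensional distribution functions (Theorem 3.5).

(iii) UBUBU itself does not have this property for every Lipschitz function of one projection, even on product targets (Proposition 3.1).

| Method | Targets | Gradients per sample or effective sample | Unbiased |
|---|---|---|---|
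| UBUBU [3] | strongly convex, strongly Hessian Lipschitz | $O(d^{1/4})$ | yes |
| [17] | $I\preceq\nabla^2U\preceq2I$ | $d^{o(1)}$, constant accuracy | no |
| Collocation HMC [14] | analytic ridge, incoherent design | $\mathrm{polylog}(d/\epsilon)$ | no |
| Unadjusted Langevin [7] | ridge, random design, $n\gtrsim d^2$ | $\widetilde O(1/\epsilon)$ | no |
| This work | analytic ridge, any design | $O(1)$ after preprocessing | yes |

*Table 1. Cost at fixed regularity constants. The first two rows allow more general targets. The last two concern low-dimensional marginals.*

### 1.4. Organization

Section 2 introduces the model and the integrator. Section 3 gives the algorithms and the main theorems, and Section 4 gives examples. The theorems are proved in the Appendix.

## 2. Background & preliminary material

### 2.1. Ridge potentials and shifted gradients

Let $\pi\propto e^{-U}$, where
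$$U(x)=\sum_{i=1}^n\varphi_i(A_ix),\qquad A_i\in\mathbb R^{r\times d},\quad\varphi_i\in C^\infty(\mathbb R^r).$$
Prior terms are included in the sum. Let $A\in\mathbb R^{nr\times d}$ stack the $A_i$. For $y=(y_i)\in(\mathbb R^r)^n$, put
$$\psi(y)=(\nabla\varphi_i(y_i))_{i\le n},\qquad D(y)=\operatorname{diag}(\nabla^2\varphi_i(y_i))_{i\le n}.$$
We write $|\cdot|$ for the Euclidean norm of the entries of a vector or tensor, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for the $L^p$ norm. The letter $C$ denotes absolute constants.

**Assumption 2.1 (curvature).** There are $0<m\le M$ such that, for all $y\in\mathbb R^{nr}$,
$$\|D(y)\|\le1,\qquad A^\top A\preceq MI,\qquad A^\top D(y)A\succeq mI.$$

**Assumption 2.2 (analyticity).** There is $R\ge1$ such that $|\nabla^k\varphi_i|\le R^kk!$ everywhere, for all $i$ and all $k\ge2$.

Set
$$\kappa=M/m,\qquad K=2\kappa rR,\qquad\Lambda=\log\big(2+n+d+|\nabla U(0)|/\sqrt M\big).$$
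The *shifted gradient* with offset $o\in\mathbb R^{nr}$ is
$$G(x,o)=A^\top\psi(Ax+o).$$
Like $\nabla U=G(\cdot,0)$, it takes one product with $A$, one with $A^\top$, and one evaluation of each $\nabla\varphi_i$. We count it as one gradient evaluation. The algorithm therefore uses the model structure and is not a black-box method.

Rescaling $x$ by $\sqrt M$ changes neither $K$ nor $\Lambda$. **We take $M=1$ throughout, except in the statements of Theorems 3.4 and 3.5, in Remark 3.6 and in Section 4.**

### 2.2. Hamiltonian Monte Carlo with offsets

Fix $h=(8\kappa)^{-1/2}$. An exact HMC step from $x$ draws $v\sim\mathcal N(0,I)$, solves
$$x(t)=x+tv-\int_0^t(t-u)\nabla U(x(u))\,du,\tag{2.1}$$
and returns $x(h)$. The flow preserves $\nu=\pi\otimes\mathcal N(0,I)$.

For an integer *order* $q\ge1$, let
$$\Omega=400R^2q^2,\qquad Q=\lceil2\Omega\rceil,\qquad\Delta=h/Q.$$
Divide $[0,h]$ into $Q$ panels of length $\Delta$, each with $q$ Gauss–Legendre nodes. For a node $b$, let $\ell_b$ be its Lagrange polynomial on its panel, extended by zero. Put $c(t,b)=\int_0^t(t-u)\ell_b(u)\,du$. A numerical step performs the sweeps
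$$Y_0(t)=x+tv,\qquad Y_{s+1}(t)=x+tv-\sum_bc(t,b)\,G(Y_s(b),o_{s,b}),\quad0\le s<q,\tag{2.2}$$
and returns $Y_q(h)$.

An *$(N,q)$-run* consists of $N$ such steps, each with its own offsets. Its input is $\omega=(x,v_0,\dots,v_{N-1})$, and it costs $Nq^2Q$ gradient evaluations.

A *stage* is a triple $\alpha=(j,s,t)$ with $0\le j<N$, $0\le s\le q$ and $t\in[0,h]$. We write $s(\alpha)=s$. Let $Y_\alpha(\omega)$ be the value $Y_s(t)$ in step $j$. Let $X_\alpha(\omega)$ be the position of exact HMC at time $t$ of step $j$, with the same input. The output stage is $\star=(N-1,q,h)$.

We call $\alpha$ an *evaluation stage* if $s<q$ and $t$ is a node, and denote its offset by $o_\alpha$. The map $Y_\alpha$ depends only on offsets from earlier sweeps and steps.

## 3. Calibrated multilevel Monte Carlo methods

### 3.1. UBUBU without calibration

Recall from [3] that UBUBU has asymptotic variance
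$$\sigma_S^2=\operatorname{Var}(D_0)+c_N^{-1}\sum_{l\ge0}\phi_N^l\operatorname{Var}(D_{l,l+1}),$$
where $D_{l,l+1}$ is the coupled level difference and $\phi_N>2$.

**Proposition 3.1.** *Let $\pi=\mathcal N(0,I_d)$ and $f(x)=g(d^{-1/2}\sum_ix_i)$, with $g(t)=\operatorname{dist}(t,2\mathbb Z)$. Run UBUBU with one retained sample per chain and any fixed parameters allowed in [3, Proposition 3.20]. Start every coordinate at the position–velocity pair $z$. For at least one $z\in\{(1,0),(0,1)\}$, we have $\sup_d\sigma_S^2=\infty$.*

*Proof.* See Appendix G. ∎

So the product-target bound of [3, Proposition 3.20] does not hold for all Lipschitz $g$, as it is stated there. The example does not affect linear test functions or the general $O(d^{1/4})$ theorem of [3].

### 3.2. Calibrated offsets

Let $\mu_N=\pi\otimes\mathcal N(0,I)^{\otimes N}$.

**Definition 3.2.** Deterministic offsets for an $(N,q)$-run are *calibrated* if, for every evaluation stage $\alpha$ and every row $\mathsf a$ of $A$,
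$$\big|o_{\alpha,\mathsf a}+\mathbb E[\mathsf a\cdot(Y_\alpha-X_\alpha)]\big|\le2\operatorname{sd}\big(\mathsf a\cdot(Y_\alpha-X_\alpha)\big)+2^{-q},\qquad\omega\sim\mu_N.\tag{3.1}$$

This asks only for accuracy of the order of one standard deviation, so a median of a few pilot runs achieves it. The next theorem is our main estimate.

**Theorem 3.3.** *Under Assumptions 2.1 and 2.2, every $(N,q)$-run with calibrated offsets satisfies*
$$\sup_{|w|\le1}\operatorname{sd}\big(w\cdot(Y_\star-X_\star)\big)\le\exp\big((KN)^C\big)\,2^{-q/4},\qquad\omega\sim\mu_N.$$

*Proof.* See Appendix E. ∎

The prefactor is absorbed by taking $q$ polynomial in $K$ and $N$, so the cost of the run stays polynomial.

### 3.3. Sampling marginals

Let $C_0$ be a sufficiently large absolute constant. For $l\ge1$ and $0<\zeta<1$, set
$$N_l=\lceil64\kappa^2\rceil l,\quad q_l=\lceil(KN_l)^{C_0}\rceil,\quad l_*=\lceil\log_2(2d)\rceil,\quad\bar N(\zeta)=\lceil C_0K^3(\Lambda+\log\zeta^{-1})\rceil.$$
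Let $Q_l$ be the panel count for order $q_l$. Let $P_l$ be the least odd integer above $18\log\big(16^l(1+nrN_lq_l^2Q_l)\big)$.

A *$\zeta$-start* is the output of an $(\bar N(\zeta),\bar N(\zeta))$-run from the origin, with zero offsets and fresh Gaussian velocities.

A *pilot residual* for the stage $\alpha=(j,s,t)$ at level $l$ is generated as follows. Take $\zeta=2^{-q_l}/20$, and draw a fresh $\zeta$-start and $N_l$ fresh velocities. From this input, compute $Y_\alpha$ at order $q_l$ with the offsets chosen so far. Subtract the value at stage $(j,\bar N(\zeta),t)$ of the zero-offset run of order $\bar N(\zeta)$ with the same input.

**Preprocessing.**

1. For each $l\le l_*$, visit the evaluation stages of the $(N_l,q_l)$-run in order. At stage $\alpha$, draw $P_l$ pilot residuals $Z^{(p)}$. Set $o_\alpha$ to minus the coordinatewise median of the vectors $AZ^{(p)}$.
2. For each $l\le l_*$, draw and store $P_l$ pilot residuals $Z_l^{(p)}$ for the stage $\star$.
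3. Independently, draw one $2^{-l_*}$-start $\hat x$.

**Level $l$.** Let $\mathbf v=(v_{-1},v_{-2},\dots)$ be fresh independent standard Gaussian vectors. Let $Y^l$ be the output of the $(N_l,q_l)$-run with input $(\hat x,v_{-N_l},\dots,v_{-1})$. Use the stored offsets if $l\le l_*$, and zero offsets otherwise. For $|w|\le1$, define
$$\Xi_l(w)=\begin{cases}\operatorname{clip}_l\big(w\cdot Y^l-\operatorname{med}_p\,w\cdot Z_l^{(p)}\big),&l\le l_*,\\ w\cdot Y^l,&l>l_*,\end{cases}$$
where $\operatorname{clip}_l$ is the projection onto $[w\cdot\hat x-2^l,\,w\cdot\hat x+2^l]$.

The proof gives error $K^C2^{-l}$. In the next two theorems we relabel level $l+\lceil C_0\log_2K\rceil$ as level $l$, and undo the rescaling by $\sqrt M$.

**Theorem 3.4.** *Suppose that Assumptions 2.1 and 2.2 hold. Preprocessing costs at most $(K\Lambda)^C$ gradient evaluations. Level $l$ costs at most $(Kl)^C$ gradient evaluations, shared by all $w$. There is a random vector $X\sim\pi$, a function of $\mathbf v$ alone, such that*
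$$\|\Xi_l(w)-w\cdot X\|_2\le\frac{2^{-l}}{\sqrt M}\qquad\text{for all }l\ge1\text{ and }|w|\le1.$$
*The expectation includes the preprocessing.*

*Proof.* See Appendix F. ∎

Independent copies of $\mathbf v$ give independent copies of $X$, although all runs share the offsets and the starting point.

### 3.4. The unbiased estimator

For $f(x)=g(w_1\cdot x,\dots,w_k\cdot x)$, put $F_l=g(\Xi_l(w_1),\dots,\Xi_l(w_k))$. Draw an independent level $\ell\ge1$ with $\mathbb P(\ell=l)=\rho_l=(\sqrt2-1)2^{-l/2}$, and set
$$S=F_1+\frac{F_{\ell+1}-F_\ell}{\rho_\ell}.$$
All three terms use the same $\mathbf v$. Let $\bar S_T$ average $T$ copies of $S$ with independent pairs $(\mathbf v,\ell)$ and a single preprocessing.

**Theorem 3.5.** *Suppose that Assumptions 2.1 and 2.2 hold, and that one of the following holds:*

*(a) $g$ is 1-Lipschitz and $|w_j|\le1$ for all $j$; set $b_f=k/M$.*

*(b) $f(x)=\mathbf 1\{w\cdot x\le t\}$ with $|w|=1$; set $b_f=1$.*

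*Then, for every $T\ge1$,*
$$\mathbb E\bar S_T=\pi(f),\qquad\operatorname{Var}(\bar S_T)\le\frac{C(\operatorname{Var}_\pi f+b_f)}{T},$$
*and the expected total number of gradient evaluations is at most*
$$K^CT+(K\Lambda)^C.$$
*Almost surely, conditionally on the preprocessing, $\bar S_T$ is unbiased and satisfies a central limit theorem as $T\to\infty$.*

*Proof.* See Appendix F. ∎

**Remark 3.6.** In case (a), $\operatorname{Var}_\pi f\le k/m$. Mean square error $\epsilon^2/m$ therefore costs at most $K^Ck\epsilon^{-2}+(K\Lambda)^C$. For a unit vector $w$, the identity $\operatorname{Cov}_\pi(w\cdot x,w\cdot\nabla U)=1$ gives $\operatorname{Var}_\pi(w\cdot x)\ge1/M$. Hence the same runs give an effective sample size of at least $T/C$ for every coordinate of the posterior mean.

## 4. Examples

A Gaussian prior with precision $B^\top B\succeq mI$ contributes quadratic terms in the rows of $B$. If the other terms are convex, the lower bound in Assumption 2.1 follows.

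Suppose also that the gradients of these other terms extend to uniformly bounded holomorphic functions on $\{y:\max_a|\operatorname{Im}y_a|\le1\}$. Cauchy's estimates then give Assumption 2.2. Rescaling $A_i$ and the argument of $\varphi_i$ gives $\|D\|\le1$.

**Multinomial and logistic regression.** Here $\varphi_i(y)=\log\sum_{a\le r}e^{y_a}-y_{c_i}$, where $c_i$ is the observed class. This is convex. On the strip, $\operatorname{Re}\sum_ae^{y_a}\ge\cos(1)\sum_a|e^{y_a}|$, so the gradient is bounded and $R$ depends only on $r$.

**Softplus Poisson regression.** Here $\varphi_i=\mathsf s-c_i\log\mathsf s$, where $\mathsf s(y)=\log(1+e^y)$ and $c_i$ is the observed count. This is convex because $\mathsf s$ is convex and log-concave. On the strip, put $u=\cos(1)e^{\operatorname{Re}y}$. Then
$$\cos(1)\,|\mathsf s'(y)|\le\frac u{1+u}\le\log(1+u)\le\operatorname{Re}\mathsf s(y),$$
so $|\varphi_i'|\le(1+c_i)/\cos(1)$.

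For example, take a standard Gaussian prior, a bounded number of classes or bounded counts, and any design of bounded operator norm. Then $K=O(1)$. This includes normalized dense designs with $n\asymp d$.

## 5. Conclusion

For analytic, uniformly strongly convex ridge potentials, the dimension enters the gradient cost of marginal expectations only through an additive polylogarithmic term. The exponents in our bounds are large and have not been optimized, and we make no claim about practical running time. It remains open whether calibration gives the same result for a fixed-order integrator such as UBU, or under finitely many derivatives.

# Appendix

## A. Outline of results and notation

Appendix B treats the integrator, and Appendix C the time regularity of the exact flow. Appendix D bounds products of random Hessians; this is the step that avoids a factor of $\log n$. Appendices E–G prove the results of Section 3.

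The $L^p$ norm of a random matrix refers to its operator norm. We use one functional inequality, which follows from [2] and [1]. If a law has a $\kappa^{-1}$-strongly convex potential and $F$ is $C^1$ and Lipschitz, then
$$\|F-\mathbb EF\|_p\le\sqrt{\kappa p}\,\|\nabla F\|_p,\qquad p\ge2.\tag{A.1}$$
For $p=2$ the constant can be taken to be $\sqrt\kappa$. This applies to $\pi$ and to $\mu_N$.

We also use the bound
$$\sum_{k\ge0}\frac{(a(1+k)^{3/4})^k}{k!}\le e^{Ca^4},\qquad a\ge1.\tag{A.2}$$
Indeed, $(1+k)^k\le e^kk!$, so the $k$th term is at most $2^{-k}((2ea)^{4k}/k!)^{1/4}\le2^{-k}e^{(2ea)^4/4}$.

## B. Properties of the integrator

For $\alpha=(j,s,t)$, let $W_\alpha\omega=x+h\sum_{j'<j}v_{j'}+tv_j$, so that $\|W_\alpha\|\le2N$. Unrolling (2.2) gives
$$Y_\alpha=W_\alpha\omega-\sum_\beta c_{\alpha\beta}\,G(Y_\beta,o_\beta).\tag{B.1}$$
The sum is over evaluation stages $\beta=(j',s',b)$, with
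$$c_{\alpha\beta}=\begin{cases}c(h,b),&j'<j,\ s'=q-1,\\c(t,b),&j'=j,\ s'=s-1,\\0,&\text{otherwise.}\end{cases}$$
A *chain* of length $k$ from $\alpha$ is a sequence $\alpha=\beta_0,\beta_1,\dots,\beta_k$ whose *weight* $\prod_i|c_{\beta_{i-1}\beta_i}|$ is nonzero.

**Lemma B.1.** *We have $c(h,b)\ge0$, $\sum_bc(h,b)=h^2/2$ and $\sum_b|c(t,b)|\le h^2$. The chains of length $k$ from $\alpha$ have total weight at most $N^k/k!$, and each satisfies $s(\beta_k)\ge s(\alpha)-k$.*

*Proof.* Let $\gamma_b>0$ be the Gauss weights, which sum to $\Delta$ on each panel. Gauss quadrature is exact in degree $2q-1$. Hence $\int\ell_b^2=\gamma_b$, and $c(t,b)=(t-b)\gamma_b$ for panels to the left of $t$. This proves the first two claims.

Panels to the right of $t$ contribute zero. The panel containing $t$ contributes at most $\Delta\sum_b\sqrt{\Delta\gamma_b}\le\Delta^2\sqrt q$ to $\sum_b|c(t,b)|$. So every panel contributes at most $h^2/Q$, which proves the third claim.

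Along a chain, $jq+s$ strictly decreases, so $k\le Nq\le NQ$. The sweep index drops by at most one at each link. Order the $NQ$ panels of the run chronologically. The panels of $\beta_1,\dots,\beta_k$ form a nonincreasing sequence. The total weight is therefore at most
$$\Big(\frac{h^2}Q\Big)^k\binom{NQ+k-1}{k}\le\frac{(2h^2N)^k}{k!}\le\frac{N^k}{k!}.\qquad∎$$

**Lemma B.2.** *Let $\lambda=1-1/(32\kappa^2)$. For any fixed offsets, numerical and exact steps are $\lambda$-Lipschitz in the initial position. Every $Y_\alpha$ and $X_\alpha$ is $2$-Lipschitz in $x$ and $3N$-Lipschitz in $\omega$.*

*Proof.* This is the usual HMC contraction argument; compare [16]. In one step, $P_s=\partial_xY_s$ satisfies
$$P_{s+1}(t)=I-\sum_bc(t,b)H_{s,b}P_s(b),\qquad\kappa^{-1}I\preceq H_{s,b}\preceq I,$$
by Assumption 2.1. Induction gives $\|P_s\|\le2$ and $\|P_s-I\|\le2h^2$. Similarly $\|\partial_vY_s\|\le1$. Since the final weights are nonnegative,
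$$\|P_q(h)\|\le1-\frac{h^2}{2\kappa}+h^4\le\lambda.$$
The same calculation applies to (2.1). After $j$ steps the position is $(1+j)$-Lipschitz in $\omega$, so each stage is $(2N+1)$-Lipschitz. ∎

**Lemma B.3.** *Let $\xi''=-F(t,\xi)$ on $[0,h]$ in a Banach space, with $F(t,\cdot)$ 3-Lipschitz. Suppose that $g(t)=F(t,\xi(t))$ satisfies $\|g\|\le\Gamma$ and $\|g^{(q)}\|\le\Gamma q!\,\Omega^q$. Let $\xi_s$ be the sweeps (2.2) with force $F$ and the same initial data. Then $\sup_t\|\xi_s(t)-\xi(t)\|\le\Gamma2^{-s}$ for $0\le s\le q$.*

*Proof.* By the Hermite–Genocchi formula, the piecewise interpolation error of $g$ is at most $\Gamma(\Delta\Omega)^q\le\Gamma2^{-q}$. The errors $e_s$ of the sweeps satisfy $e_0\le\Gamma$ and
$$e_{s+1}\le3h^2e_s+\tfrac12h^2\Gamma2^{-q}.$$
Since $h^2\le1/8$, the claim follows by induction. ∎

## C. Regularity of the exact flow

The generator of the flow is $\mathcal L=v\cdot\nabla_x-\nabla U\cdot\nabla_v$.

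**Lemma C.1.** *Let $F$ be a coordinate of $\nabla U(x)$ or an entry of $\nabla^2\varphi_i(A_ix)$. Then $\|\mathcal L^qF\|_{L^2(\nu)}\le2R^2(\Omega/2)^q$.*

*Proof.* Put $V=U(x)+|v|^2/2$. The tensor $\nabla^{j+1}U[z]$ is the image under $(A^\top)^{\otimes j}$ of the direct sum of the tensors $\nabla^{j+1}\varphi_i[A_iz]$. Since $\|A\|\le1$, and $\|\nabla^2V\|\le1$ for the case $j=1$,
$$|\nabla^{j+1}V[z]|\le R^{j+1}(j+1)!\,|z|,\qquad j\ge1.\tag{C.1}$$

Let $\Phi$ be smooth, with all derivatives of polynomial growth. Set $n_s(\Phi)=\||\nabla^s\Phi|\|_{L^2(\nu)}$ and $u=(-\nabla_v\Phi,\nabla_x\Phi)$. Then $\operatorname{div}u=0$ and $\mathcal L\Phi=\nabla V\cdot u$. Integration by parts gives
$$\mathbb E(\nabla V\cdot u-\operatorname{div}u)^2=\mathbb E[u^\top\nabla^2Vu]+\mathbb E\operatorname{tr}[(\nabla u)^2].$$
Hence $n_0(\mathcal L\Phi)^2\le n_1(\Phi)^2+n_2(\Phi)^2$. Apply this to each entry of $\nabla^s\Phi$, and use Leibniz's rule with (C.1):
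$$n_s(\mathcal L\Phi)\le n_{s+1}(\Phi)+n_{s+2}(\Phi)+\sum_{j=1}^s\binom sjR^{j+1}(j+1)!\,n_{s-j+1}(\Phi).$$
Put $\tau=8qR$. For $s\le2q$, the coefficient in the sum is at most $R(\tau/2)^j$. Therefore
$$\tau^{-s}n_s(\mathcal L\Phi)\le3\tau^2\max_{1\le s'\le s+2}\tau^{-s'}n_{s'}(\Phi).$$
Both choices of $F$ satisfy $n_s(F)\le R^{s+2}(s+2)!\le2R^2\tau^s$ for $1\le s\le2q$. Iterate $q$ times and use $3\tau^2\le\Omega/2$. ∎

**Corollary C.2.** *Run the zero-offset scheme from a random $x$, and exact HMC from $X_0\sim\pi$. Use common velocities, independent of $(x,X_0)$. With $\eta=130\kappa^2R^2\sqrt d\,2^{-q}$,*
$$\|Y_\star-X_\star\|_2\le\lambda^N\|x-X_0\|_2+\eta,\qquad\|Y_{(j,q,t)}-X_{(j,q,t)}\|_2\le2\|x-X_0\|_2+\eta.$$
*A $\zeta$-start can be coupled with a draw from $\pi$ at $L^2$ distance at most $\zeta$.*

*Proof.* We have $\mathbb E_\pi|\nabla U|^2=\mathbb E_\pi\operatorname{tr}\nabla^2U\le d$. By stationarity and Lemma C.1, Lemma B.3 applies in $L^2(\nu;\mathbb R^d)$ with $\Gamma=2R^2\sqrt d$. So one step from stationarity has error at most $\Gamma2^{-q}$ at every time $t$. By Lemma B.2, these errors accumulate to at most $32\kappa^2\Gamma2^{-q}$ at the ends of steps. Within a step, the incoming error is at most doubled. This gives both bounds.

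For the last claim, strong convexity gives $\|X_0\|_2\le\kappa(|\nabla U(0)|+\sqrt d)$. Take $x=0$ and $N=q=\bar N(\zeta)$. ∎

**Lemma C.3.** *Let $x(t)$, $t\in\mathbb R$, be the flow started from $\nu$. There is a random block-diagonal entire function $\widetilde D(t)$, symmetric for real $t$, such that $\|\widetilde D(t)\|\le3e^{2\Omega|\operatorname{Im}t|}$. For real $t$, its blocks satisfy*
$$\max_i\big\|D(Ax(t))_i-\widetilde D(t)_i\big\|_8\le4K2^{-q/4}.$$

*Proof.* Let $\chi$ be the de la Vallée Poussin kernel. It satisfies $\int|\chi|\le3$. Its Fourier transform takes values in $[0,1]$, equals one on $[-1,1]$, and vanishes outside $[-2,2]$. Put
$$\widetilde D(t)=\int\chi(u)\,D(Ax(t-u/\Omega))\,du.$$
This function is bounded by $3$ on $\mathbb R$ and has spectrum in $[-2\Omega,2\Omega]$. The Paley–Wiener and Phragmén–Lindelöf theorems give the entire extension and its bound.

Each entry $F(x(t))$ of $D(Ax(t))$ is a stationary process. By Lemma C.1, its spectral measure has mass at most $\Omega^{-2q}\|\mathcal L^qF\|_2^2\le(2R^22^{-q})^2$ outside $[-\Omega,\Omega]$. Thus each block of $D-\widetilde D$ has $L^2$ norm at most $2rR^22^{-q}$. It is also bounded by $4$. Interpolation gives the $L^8$ bound. ∎

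## D. Products of random Hessians

A predictor error that is small in $L^p$ may still be large at a few random indices. The next lemma shows that a perturbation propagated through the Hessians cannot concentrate on those indices.

Let $\omega\sim\mu_N$ and $L\ge1$. Call a $C^1$ block-diagonal matrix $\mathsf D(\omega)$, with $n$ blocks of size $r$, *admissible* if
$$\|\mathsf D\|\le1,\qquad\sum_i\|\partial_\theta\mathsf D_i\|^2\le L^2\quad\text{for every unit direction }\theta.$$
A *word of length $k$* is a random vector
$$u=B_k\mathsf D^{(k)}\cdots B_1\mathsf D^{(1)}u_0,$$
where the $\mathsf D^{(j)}$ are admissible, and $B_j$ and $u_0$ are deterministic with $\|B_j\|\le1$ and $|u_0|\le1$. No independence is assumed.

**Lemma D.1.** *For a word $u$ of length $k$ and $2\le p<\infty$,*
$$\Big(\sum_{a=1}^{nr}\|u_a\|_p^2\Big)^{1/2}\le\big(8L\sqrt{\kappa rkp}\big)^k,\tag{D.1}$$
*where the right side is $1$ if $k=0$. Consequently, for any random block-diagonal $E$, and finite exponents with $1/p=1/p'+1/p''\le1/2$,*
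$$\|Eu\|_p\le\big(8L\sqrt{\kappa rkp'}\big)^k\max_i\|E_i\|_{p''}.\tag{D.2}$$

*Proof.* Let $k\ge1$ and $\bar p=kp$. For $0\le j\le k$, let $\mathfrak a_j$ be the supremum of $(\sum_a\|u_a\|_{\bar p/j}^2)^{1/2}$ over words of length $j$. Here $\bar p/0=\infty$, and $\mathfrak a_0=1$.

Let $u$ have length $j\ge1$. For each $s\le j$, write $u=\mathsf P^s\mathsf D^{(s)}z^s$. The vector $z^s$ is a word of length $s-1$, and each column of $\mathsf P^s$ is a word of length $j-s$. Let $\mathsf P^s_{a,i}\in\mathbb R^r$ be block $i$ of row $a$, and let $z_i^s$ be block $i$ of $z^s$. The product rule and Cauchy–Schwarz give
$$|\nabla u_a|\le L\sum_{s=1}^j\Big(\sum_i|\mathsf P^s_{a,i}|^2|z^s_i|^2\Big)^{1/2}.$$
By Minkowski's inequality in $L^{\bar p/(2j)}$ and Hölder's inequality,
$$\sum_a\Big\|\Big(\sum_i|\mathsf P^s_{a,i}|^2|z^s_i|^2\Big)^{1/2}\Big\|_{\bar p/j}^2\le\sum_i\|z^s_i\|_{\bar p/(s-1)}^2\sum_a\|\mathsf P^s_{a,i}\|_{\bar p/(j-s)}^2\le r\,\mathfrak a_{s-1}^2\mathfrak a_{j-s}^2.$$
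The last step uses that block $i$ has $r$ columns.

We also have $|\mathbb Eu|\le1$. Applying (A.1) to each coordinate gives
$$\mathfrak a_j\le1+b\sum_{s=1}^j\mathfrak a_{s-1}\mathfrak a_{j-s},\qquad b=L\sqrt{\kappa r\bar p}\ge1.$$
By induction, $\mathfrak a_j\le(2b)^j\mathrm{Cat}_j\le(8b)^j$, where $\mathrm{Cat}_j$ is the Catalan number. Taking $j=k$ proves (D.1).

For (D.2), sum over blocks: $\|Eu\|_p^2\le\sum_i\|E_i\|_{p''}^2\|u_i\|_{p'}^2$. ∎

## E. Variance bound for calibrated runs

*Proof of Theorem 3.3.* All gradients in this proof are with respect to $\omega\sim\mu_N$. Let $H_\alpha=A^\top D(AX_\alpha)A$ be the Hessian along the exact path. For $\alpha=(j,s,t)$ it depends only on $(j,t)$.

Each $\nabla^2\varphi_i$ is $6R^3$-Lipschitz. By Lemma B.2, every $D(AX_\alpha)$ is therefore admissible with $L=18R^3N$. So for $|w|\le1$, the vector $AH_{\beta_k}\cdots H_{\beta_1}w$ is a word of length $k$. Put
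$$\Theta=24L\sqrt{\kappa r}.$$

**Step 1: the linearized scheme along the exact path.** For a family $\mathsf H=(\mathsf H_{j,t})$ of continuous matrix paths, define $\widehat J[\mathsf H]$ and $J[\mathsf H]$ by
$$\widehat J_\alpha=W_\alpha-\sum_\beta c_{\alpha\beta}\mathsf H_\beta\widehat J_\beta,$$
$$J_{j,t}=W_{j,t}-\sum_{j'<j}\int_0^h(h-u)\mathsf H_{j',u}J_{j',u}\,du-\int_0^t(t-u)\mathsf H_{j,u}J_{j,u}\,du.$$
These are the numerical and exact solution operators of $\xi''=-\mathsf H\xi$, with the velocity reset at each step. In particular, $J_\alpha[H]=\nabla X_\alpha$. We claim that
$$\big\|w^\top(\widehat J_\alpha[H]-\nabla X_\alpha)\big\|_4\le e^{(KN)^C}2^{-s(\alpha)/4}.\tag{E.1}$$

Apply Lemma C.3 to the trajectory of each step, and set $\widetilde H=A^\top\widetilde DA$. Then $\|\widetilde H\|\le3$ for real times. On the convex set of complex times within distance $1/\Omega$ of $[0,h]$, we have $\|\widetilde H\|\le3e^2$. By Grönwall's inequality, solutions of $\xi''=-\widetilde H\xi$ are bounded there by $C(|\xi(0)|+|\xi'(0)|)$.

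Cauchy's estimate now verifies the hypotheses of Lemma B.3, with $\Gamma=C(|\xi(0)|+|\xi'(0)|)$. So the numerical and exact one-step operators have norm at most $C$, and differ by at most $C2^{-s}$ after $s$ sweeps. Composing the steps gives
$$\|\widehat J_\alpha[\widetilde H]-J_\alpha[\widetilde H]\|\le C^N2^{-s(\alpha)}.\tag{E.2}$$

Next expand $\widehat J$ and $J$ in their Neumann series. In each case, the $k$th term integrates $\mathsf H_{\beta_1}\cdots\mathsf H_{\beta_k}W_{\beta_k}$ against a deterministic signed measure of total variation at most $N^k/k!$. For $\widehat J$ this is Lemma B.1. For $J$ it holds because the times are ordered in an interval of length $Nh$ and the kernel is at most $h$.

We use the identity
$$H_{\beta_1}\cdots H_{\beta_k}-\widetilde H_{\beta_1}\cdots\widetilde H_{\beta_k}=\sum_{i=1}^kH_{\beta_1}\cdots H_{\beta_{i-1}}(H_{\beta_i}-\widetilde H_{\beta_i})\widetilde H_{\beta_{i+1}}\cdots\widetilde H_{\beta_k}.$$
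Multiply by $w^\top$ on the left and $W_{\beta_k}$ on the right. The factors to the right of the difference have norm at most $2N3^k$. For the remaining factors, transpose and apply (D.2) with $p'=p''=8$, together with Lemma C.3. Thus, for $\mathcal J=J$ and for $\mathcal J=\widehat J$,
$$\big\|w^\top(\mathcal J_\alpha[H]-\mathcal J_\alpha[\widetilde H])\big\|_4\le8KN2^{-q/4}\sum_{k\ge1}\frac{k\,(3\Theta N\sqrt k)^k}{k!}\le e^{(KN)^C}2^{-q/4},$$
by (A.2). Together with (E.2), this proves (E.1).

**Step 2: the nonlinear error.** For $2\le p\le4$, define
$$e_\alpha(p)=2^{-q}+\sup_{|w|\le1}\big\|w^\top(\nabla Y_\alpha-\nabla X_\alpha)\big\|_p.$$
For an evaluation stage $\beta$, let $E_\beta=D(AY_\beta+o_\beta)-D(AX_\beta)$.

Every row $\mathsf a$ of $A$ has $|\mathsf a|\le1$. Put $Z=\mathsf a\cdot(Y_\beta-X_\beta)$. By calibration and (A.1),
$$\|Z+o_{\beta,\mathsf a}\|_p\le3\|Z-\mathbb EZ\|_p+2^{-q}\le6\sqrt\kappa\,e_\beta(p).$$
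This is the only use of calibration. It gives
$$\max_i\|E_{\beta,i}\|_p\le36R^3\sqrt{\kappa r}\,e_\beta(p).\tag{E.3}$$

Write $\widehat J=\widehat J[H]$. Differentiating (B.1) gives
$$\nabla Y_\alpha-\widehat J_\alpha=-\sum_\beta c_{\alpha\beta}\big[H_\beta(\nabla Y_\beta-\widehat J_\beta)+A^\top E_\beta A\nabla Y_\beta\big].$$
By iteration, $w^\top(\nabla Y_\alpha-\widehat J_\alpha)$ is a sum over chains from $\alpha$ of length $k\ge1$. Each chain contributes its weight, up to sign, times
$$\big(E_{\beta_k}AH_{\beta_{k-1}}\cdots H_{\beta_1}w\big)^\top A\nabla Y_{\beta_k}.\tag{E.4}$$

**Step 3: closing the recursion.** Each use of Hölder's inequality raises the exponent, so we let the exponent depend on the chain length already used. For integers $a\ge0$, put
$$\frac1{p_a}=\frac14+\frac1{4\sqrt{1+a}}.$$
Then $p_0=2$ and $p_a<4$. If $1/p'=1/p_a-1/p_{a+k}$ with $k\ge1$, the mean value theorem gives $kp'\le8(1+a+k)^{3/2}$.

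Apply (D.2) to (E.4) with $p=p_a$ and $p''=p_{a+k}$. By (E.3) and $\|\nabla Y_{\beta_k}\|\le3N$, the $L^{p_a}$ norm of (E.4) is at most
$$\big(\Theta(1+a+k)^{3/4}\big)^k\,e_{\beta_k}(p_{a+k}).$$
Combining this with (E.1),
$$e_\alpha(p_a)\le e^{(KN)^C}2^{-s(\alpha)/4}+\sum_{k\ge1}\ \sum_{\substack{\text{chains from }\alpha\\\text{of length }k}}\text{weight}\cdot\big(\Theta(1+a+k)^{3/4}\big)^ke_{\beta_k}(p_{a+k}).$$

Start from $\alpha=\star$ and $a=0$, and substitute this inequality into itself. The process ends because chains have length at most $Nq$. A chain of total length $k$ can be cut into consecutive pieces in at most $2^k$ ways. For each cutting, the factors multiply to at most $(\Theta(1+k)^{3/4})^k$. By Lemma B.1 and (A.2),
$$e_\star(2)\le e^{(KN)^C}\sum_{k\ge0}\frac{\big(2\Theta N(1+k)^{3/4}\big)^k}{k!}\,2^{-(q-k)/4}\le e^{(KN)^{C'}}2^{-q/4}$$
for another absolute constant $C'$. Finally, (A.1) gives $\operatorname{sd}(w\cdot(Y_\star-X_\star))\le\sqrt\kappa\,e_\star(2)$. ∎

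## F. Bounds for the multilevel estimator

**Lemma F.1.** *Fix $l\le l_*$ and $|w|\le1$. With probability at least $1-16^{-l}$, the level-$l$ offsets are calibrated and*
$$\big|\operatorname{med}_p\,w\cdot Z_l^{(p)}-\mathbb E[w\cdot(Y_\star-X_\star)]\big|\le2\operatorname{sd}\big(w\cdot(Y_\star-X_\star)\big)+2^{-q_l}.$$
*The moments are taken under $\mu_{N_l}$, with the offsets held fixed.*

*Proof.* Condition on the offsets preceding stage $\alpha$. By Corollary C.2, the input of a pilot can be coupled with an input $\omega\sim\mu_{N_l}$ that has the same velocities, and whose starting point is within $\zeta$ in $L^2$. Lemma B.2 and Corollary C.2 show that the pilot residual is within $2\zeta+3\zeta$ of $Y_\alpha(\omega)-X_\alpha(\omega)$ in $L^2$. Since $\zeta=2^{-q_l}/20$, this discrepancy exceeds $2^{-q_l}$ with probability at most $1/16$.

Fix a direction of norm at most one. By Chebyshev's inequality, the projected residual is within two standard deviations plus $2^{-q_l}$ of the required mean with probability at least $3/4-1/16>2/3$. By Hoeffding's inequality, the median violates this bound with probability at most $e^{-P_l/18}$.

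Later offsets do not change $Y_\alpha$. A union bound over the $nr$ rows at each of the $N_lq_l^2Q_l$ evaluation stages, and over the direction $w$ at $\star$, completes the proof. ∎

*Proof of Theorem 3.4.* Level $l$ costs $N_lq_l^2Q_l\le(Kl)^C$. We have $l_*\le C\Lambda$. The number of pilots and the cost of each are therefore polynomial in $K$ and $\Lambda$.

Run exact HMC from the origin with the velocities $v_{-N},\dots,v_{-1}$. By Lemma B.2, the output converges in $L^2$ as $N\to\infty$; this is the backward iteration of [9]. Call the limit $X$. Invariance and contraction give $X\sim\pi$. Moreover, $X$ is the result of $N$ exact steps from a point $X_{-N}\sim\pi$ that depends only on earlier velocities.

Couple $\hat x$ with $X_0\sim\pi$ so that $\|\hat x-X_0\|_2\le2^{-l_*}$. Take this pair independent of the pilots and of $\mathbf v$. Write $N=N_l$. Our choices give $\lambda^N\le4^{-l}$ and $q_l\ge2l$.

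*Case $l>l_*$.* We have $\|\hat x-X_{-N}\|_2\le1+\sqrt{2\kappa d}$. Corollary C.2 gives
$$\|Y^l-X\|_2\le K^C\sqrt d\,4^{-l}\le K^C2^{-l}.$$

*Case $l\le l_*$.* Put $\omega=(X_0,v_{-N},\dots,v_{-1})\sim\mu_N$. Condition on pilots for which the event of Lemma F.1 holds. Then
$$\|w\cdot(Y^l-Y_\star(\omega))\|_2\le2^{-l},$$
$$\big\|w\cdot(Y_\star(\omega)-X_\star(\omega))-\operatorname{med}_p\,w\cdot Z_l^{(p)}\big\|_2\le4\cdot4^{-l},$$
$$\|w\cdot(X_\star(\omega)-X)\|_2\le\sqrt{2\kappa}\,4^{-l}.$$
The first bound is Lemma B.2. The second follows from Lemma F.1 and Theorem 3.3, whose right side is at most $4^{-l}$ when $C_0$ is large. For the third, condition on the last $N$ velocities. The two terms are then the same $\lambda^N$-Lipschitz scalar function, evaluated at the independent draws $X_0$ and $X_{-N}$, so (A.1) applies.

Clipping is 1-Lipschitz. On the failure event, two clipped values differ by at most $2^{l+1}$. Hence, unconditionally,
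$$\|\Xi_l(w)-\operatorname{clip}_l(w\cdot X)\|_2\le C\sqrt\kappa\,2^{-l}+2^{l+1}4^{-l}.$$
Finally, $(|a|-2^l)_+\le2^{-l}a^2$. With (A.1), this gives
$$\|\operatorname{clip}_l(w\cdot X)-w\cdot X\|_2\le\|\hat x-X_0\|_2+2^{-l}\|w\cdot(X-X_0)\|_4^2\le(1+16\kappa)2^{-l}.$$

In both cases the error is at most $K^C2^{-l}$. Relabelling the levels and rescaling completes the proof. ∎

*Proof of Theorem 3.5.* In case (a), Theorem 3.4 gives $\|F_l-f(X)\|_2^2\le k4^{-l}$.

In case (b), the density of $w\cdot X$ is at most $1/2$. Indeed, conditionally on the component orthogonal to $w$, its potential $u$ satisfies $u''\le1$, so $\int e^{-u}\ge2e^{-\min u}$. For $a=2^{-2l/3}$,
$$\mathbb P(F_l\ne f(X))\le\mathbb P(|w\cdot X-t|\le a)+4^{-l}a^{-2}\le2a.$$
In both cases, therefore, $\|F_l-f(X)\|_2^2\le2b_f2^{-2l/3}$.

Let $\mathcal P$ denote the preprocessing. We have $\sum_l\mathbb E|F_{l+1}-F_l|<\infty$, and $X$ is independent of $\mathcal P$. Hence, almost surely,
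$$\mathbb E[S\mid\mathcal P]=\lim_{l\to\infty}\mathbb E[F_l\mid\mathcal P]=\pi(f).$$
Furthermore,
$$\|S-\pi(f)\|_2\le\sqrt{\operatorname{Var}_\pi f}+\|F_1-f(X)\|_2+\Big(\sum_{l\ge1}\frac{\|F_{l+1}-F_l\|_2^2}{\rho_l}\Big)^{1/2}\le\sqrt{\operatorname{Var}_\pi f}+C\sqrt{b_f}.$$

Given $\mathcal P$, the replicates are i.i.d. with the constant mean $\pi(f)$. Thus $\operatorname{Var}(\bar S_T)=\operatorname{Var}(S)/T$. Their conditional variance is almost surely finite, which gives the central limit theorem. The expected cost of one replicate is at most $\sum_l3\rho_l(K(l+1))^C$, which is polynomial in $K$. ∎

## G. The counterexample for UBUBU

*Proof of Proposition 3.1.* The coordinates of the coupled chains are i.i.d. In one coordinate, the retained position $x^{(l)}$ at level $l$ is Gaussian. Its mean is $a_l=(1,0)\mathsf M_lz$, where $\mathsf M_l$ is a product of the linear parts of the U and B steps.

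These $2\times2$ matrices are invertible, so the first row of $\mathsf M_l$ is nonzero. For one of the two choices of $z$, we therefore have $a_l\ne0$ for infinitely many $l$.

We use two consequences of the strong error bounds in [3, Appendix E], applied with $d=1$. The law of $x^{(l)}$ tends to $\mathcal N(0,1)$ in the 2-Wasserstein distance, and the coupled positions satisfy $\|x^{(l+1)}-x^{(l)}\|_2\to0$. In particular $a_l\to0$, so $a_{l+1}\ne a_l$ for infinitely many $l$.

For each such $l$, take $d=\lceil(a_{l+1}-a_l)^{-2}\rceil$. The normalized coordinate sums at levels $l$ and $l+1$ then have the form
$$\theta_l+Z_l\qquad\text{and}\qquad\theta_l+Z_l\pm1+o(1).$$
Here $\theta_l$ is deterministic, $Z_l$ is a centred Gaussian with variance tending to one, and the remainder tends to zero in $L^2$. Since $g(t\pm1)=1-g(t)$,
$$D_{l,l+1}=1-2g(\theta_l+Z_l)+o(1)\quad\text{in }L^2.$$
For standard normal $Z$, the function $\theta\mapsto\operatorname{Var}g(\theta+Z)$ is positive, continuous and periodic. Hence $\operatorname{Var}(D_{l,l+1})\ge c>0$ for all large $l$ in our sequence. It follows that $\sigma_S^2\ge c\,\phi_N^l/c_N\to\infty$. ∎
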